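# The Minimax Rate of Next-Token Prediction under Stability and Rephrasability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the bounds of Yüksel and Flammarion [2025a] for rephrasable processes can be improved. Consider $N$ sequences of length $T$, generated by an unknown member of a class of $e^C$ models that have bounded logits and are $K$-stable and $r$-rephrasable. For $r,K,T$ above absolute constants, we show that the minimax in-prompt error of proper learners, on the worst such class, is of order

$$\min\left\{1,\ \frac CN,\ rK\sqrt{\frac{C}{NT}},\ \frac{rK\,C}{N\sqrt T}\right\}.$$

No logarithmic factor is lost, and empirical risk minimization attains this rate. Thus the known factor $C^{3/2}$ improves to $C$, while the scaling $1/(N\sqrt T)$ and the product $rK$ are necessary. We then show that the same scaling binds every learner whose output is $L$-stable, proper or not. When $C$ exceeds a constant times $L^2\log^2T$, there are classes of constant stability on which such a learner gains at most a factor $\mathcal O(L^2\log^2T)$. Without stability, Bayesian averaging achieves $C/(NT)$ on the same problems.

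## 1 Introduction

A training corpus with $N$ independent sequences contains $NT$ tokens, and one would like each token to count as a sample. Yüksel and Flammarion [2025a] study this question for processes of unbounded order. For a well-specified class of complexity $C$, they bound the error along the training sequences by $\tilde{\mathcal O}(C/(NT))$. To reach fresh sequences, they assume that the models are stable and that the process is mixing or rephrasable. The rate then becomes

$$\tilde{\mathcal O}\left(\min\left\{\rho\sqrt{\frac C{NT}},\ \frac{\rho\,C^{3/2}}{N\sqrt T}\right\}\right), \tag{1}$$

where $\rho\asymp rK$ in the rephrasable case, for a fixed dictionary and logit bound. The second term is fast in $N$ but slow in $T$. They attribute this to a martingale variance that is hard to control.

Existing lower bounds do not say whether this asymmetry is real. Chen et al. [2025] and Xu et al. [2026] show that the per-token error of proper learners may not decay with $T$ at all, but they work outside the setting of (1). A lower bound in that setting must hide errors from the training set while every token has little influence on both the predictions and the continuation.

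We construct such examples and prove a matching upper bound. For proper learners on well-specified, stable and rephrasable classes, this gives the exact dependence on $N,T,C,r$ and $K$. We also show that enlarging the class does not remove the $\sqrt T$ if the output has polylogarithmic stability and $C$ is at least polylogarithmic. Bayesian averaging reaches $C/(NT)$ by inferring in context what the training set left undetermined. In our examples, a stable predictor cannot carry out this inference.

## 2 Problem Setting

**Function class.** We use the setting of Yüksel and Flammarion [2025a]. Let $\mathcal D$ be a finite dictionary. For a prompt $z$ and a sequence $x\in\mathcal D^T$, a model $f$ provides logits $f_t(z,x)\in\mathbb R^{|\mathcal D|}$ that depend only on $z$ and $x_{<t}$. Their softmax $p_{f,t}$ is the law of token $t$. We write $P_{f,z}$ for the resulting law on $\mathcal D^T$. The model is *$B$-bounded* if $\|f_t\|_\infty\le B$ everywhere.

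For a class $\mathcal F$, let $\mathcal C(\epsilon)$ be the logarithm of the size of a smallest $\epsilon$-net contained in $\mathcal F$, for the norm $\sup_{z,x,t}\|f_t(z,x)\|_2$.

**Definition 2.1** (Stability). *A model $f$ is $K$-stable if, for every prompt $z$ and all $x,x'$ that differ in one position,*
$$\sum_{t=1}^T\|f_t(z,x)-f_t(z,x')\|_2\le K.$$

**Definition 2.2** (Rephrasability). *A process is $r$-rephrasable if, for every prompt and any two prefixes that differ only in their last token, the two continuations have a coupling with expected Hamming distance at most $r$.*

**Generalization errors.** The training set consists of $N$ i.i.d. pairs $(z^{(n)},x^{(n)})$. Each sequence is generated from its prompt by a ground truth $p^\star$, whose sequence laws are $P^\star_z$. The training loss $\mathcal L_{\rm train}$ is the negative log likelihood per token. The in-sample error $\mathcal L_{\rm in}(f)$ averages $\mathrm{KL}(p^\star_t\|p_{f,t})$ over the $NT$ training contexts. The in-prompt error uses fresh continuations of the training prompts:

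$$\mathcal L_{\rm ppt}(f):=\frac1{NT}\sum_{n=1}^N\mathrm{KL}\big(P^\star_{z^{(n)}}\,\|\,P_{f,z^{(n)}}\big).$$

This is the error to which (1) applies under rephrasability. Without prompts, it equals the out-of-sample error $\mathcal L_{\rm out}(f)=\mathrm{KL}(P^\star\|P_f)/T$.

**Instances and learners.** A *$(C,K,r)$-instance* is a prompt distribution together with a class $\mathcal F$ of at most $e^C$ models on $\mathcal D=\{\pm1\}$. Every model in $\mathcal F$ is $1$-bounded, $K$-stable and $r$-rephrasable.

A learner knows the instance, may be randomized, and maps the training set to a model $\hat f$. Its *risk* is the maximum of $\mathbb E\,\mathcal L_{\rm ppt}(\hat f)$ over ground truths in $\mathcal F$. It is *proper* if $\hat f\in\mathcal F$. It is *$L$-stable* if $\hat f$ is always an $L$-stable model, with no other restriction on $\hat f$.

Our results are stated in terms of

$$\mathcal R(\kappa,\rho):=\min\left\{1,\ \kappa,\ \rho\sqrt{\frac\kappa T},\ \frac{\rho\kappa}{\sqrt T}\right\}=\min\{1,\kappa\}\cdot\min\left\{1,\ \rho\sqrt{\frac{\max\{1,\kappa\}}T}\right\}. \tag{2}$$

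The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants. We set $k_N:=\lceil\log_2(2N)\rceil$.

## 3 Learning within the Class

### 3.1 Upper bound

We first sharpen (1). This result allows any dictionary, infinite classes and misspecification.

**Theorem 3.1** (In-prompt generalization). *Let $r,K,B\ge1$. Let $p^\star$ be $r$-rephrasable, and let every model in $\mathcal F$ be $B$-bounded and $K$-stable. Suppose that $\bar f\in\mathcal F$ satisfies $\|p^\star_t-p_{\bar f,t}\|_{\rm TV}\le\epsilon_{\rm app}$ in every context. Set $\kappa:=(\mathcal C(\epsilon)+\log\frac2\delta)/N$. With probability at least $1-\delta$, every $\hat f\in\mathcal F$ with $\mathcal L_{\rm train}(\hat f)\le\mathcal L_{\rm train}(\bar f)+\epsilon_{\rm opt}$ satisfies*

$$\mathcal L_{\rm ppt}(\hat f)-\mathcal L_{\rm ppt}(\bar f)=\mathcal O\big(B\,\mathcal R(\kappa,rK)+\epsilon+\epsilon_{\rm opt}+B\epsilon_{\rm app}\big).$$

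For fixed $B$, this saves a factor $\sqrt C$ in the fast rate. The fast regime therefore starts at $N\asymp C$, whereas in (1) it starts at $N\asymp C^2$. The key step bounds the variance of the cumulative divergence within a sequence by $\mathcal O(BrK\sqrt T)$ times its mean.

### 3.2 Lower bound

In the well-specified case, no proper learner improves on Theorem 3.1:

**Theorem 3.2** (Minimax rate). *Let $N,C\ge1$, $K\ge8$ and $r\ge3$.*

1. *On every $(C,K,r)$-instance, empirical risk minimization has risk $\mathcal O(\mathcal R(C/N,rK))$.*
2. *If $T\ge2^{16}$, there is a $(C,K,r)$-instance on which every proper learner has risk $\Omega(\mathcal R(C/N,rK))$.*
3. *If $T\ge2^{16}k_N^5$, there is a $(C,K,r)$-instance without prompts on which every proper learner has risk $\Omega(k_N^{-4}\,\mathcal R(C/N,rK))$.*

For $C\le N$, a sequence is thus worth $\Theta(\max\{1,\sqrt T/(rK)\})$ samples in the worst case. The two constants compound. For example, $r=K=T^{1/4}$ already removes all benefit from the sequence length.

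The construction explains each factor. A sum of order $T$ fair signs fluctuates by $\sqrt T$, although no single token matters much. We use such sums to decide how many later blocks depend on an unknown parameter. Rephrasability allows the fluctuation to be amplified $r$ times. A parity encoding then makes each block cost $\Omega(K)$ in log loss but only one edit in a coupling. A parameter can be used with probability about $1/N$ and still be absent from the training set, so each one costs about $rK\sqrt T/N$ per sequence.

### 3.3 Mixing processes

A special case of the construction has an i.i.d. ground truth:

**Corollary 3.3** (Fair signs). *Let $N,C\ge1$ and $T\ge2^{16}k_N^5$. There is a $(C,8,3)$-instance without prompts that contains the process of i.i.d. fair signs and has the following property. Under this ground truth, empirical risk minimization with uniform tie-breaking satisfies*
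$$\mathbb E\,\mathcal L_{\rm out}(\hat f)=\Omega\big(k_N^{-4}\,\mathcal R(C/N,1)\big).$$
*The same lower bound holds for $\mathbb E\sup_{f\in\mathcal F}(\mathcal L_{\rm out}(f)-\mathcal L_{\rm in}(f))$.*

Fair signs mix in one step, and they form an in-context problem with a single task. Hence the powers of $N$ and $T$ in Theorems 3.9 and 4.1 of Yüksel and Flammarion [2025a] cannot be improved either. Unlike Theorem 3.2, this statement concerns empirical risk minimization and the uniform gap, rather than all proper learners.

## 4 Learning with In-context Inference

A learner that leaves the class can postpone its decision and infer the missing parameters from the test sequence. The classical progressive mixture [Barron, 1987, Yang and Barron, 1999] does this:

**Proposition 4.1** (Bayesian averaging). *On every $(C,K,r)$-instance, some learner has risk at most $C/(NT)$.*

One might therefore hope to reach $C/(NT)$ by training a larger stable model. The next result rules this out, whatever the size of the model or the training algorithm.

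**Theorem 4.2** (Stable learners). *There is an absolute constant $c_0\ge1$ such that the following holds. Let $1\le L\le T$ and $\Lambda:=c_0L^2\log^2T$. Let $N\ge1$, $C\ge\Lambda$, $r\ge3$ and $T\ge2^{16}$. There is a $(C,8,r)$-instance on which every $L$-stable learner has risk*

$$\Omega\left(\mathcal R\Big(\frac C{\Lambda N},\,r\Big)\right).$$

*If $T\ge2^{16}k_N^5$, the same holds for an instance without prompts, with an additional factor $k_N^{-4}$.*

Compared with the rate of empirical risk minimization, allowing all $L$-stable outputs is worth at most a factor $\Lambda$ in the number of sequences. For example, suppose that changing one token moves the logits at position $t$ by $\mathcal O(1/t)$, as in the transformer bounds of Li et al. [2023]. Then $L=\mathcal O(\log T)$, and the rate $1/(N\sqrt T)$ persists up to logarithms.

**Corollary 4.3** (Necessary instability). *Let $T\ge2^{16}$, $L\ge1$, $3\le r\le\sqrt T$ and $r\sqrt T\le C\le N$. If every $(C,8,r)$-instance admits an $L$-stable learner with risk $\mathcal O(C/(NT))$, then*
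$$L=\Omega\big(\sqrt r\,T^{1/4}/\log T\big).$$

To count every token as a sample, the learner must therefore output a polynomially unstable model, even though every candidate ground truth is $8$-stable.

# A Organization of the appendix

- Sections B and C cover related work and the scope of the results.
- Section D collects preliminary facts.
- Section E proves Theorem 3.1, part 1 of Theorem 3.2, and Proposition 4.1.
- Section F gives the construction shared by all lower bounds.
- Section G specializes it to prove the remaining results.

# B Related Work

The closest work is Yüksel and Flammarion [2025a], whose Theorem C.3 gives (1) under rephrasability, without a lower bound. It combines a stability notion related to that of Li et al. [2023] with a coupling condition from Yüksel and Flammarion [2025b]. Other token-level upper bounds use Marton couplings [Zekri et al., 2024] or Markovian data [Kavian et al., 2026].

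Chen et al. [2025] prove a per-token lower bound of order $1/N$ for proper learning of autoregressive linear models, and identify missing mass as its cause. Xu et al. [2026] give upper and lower bounds of order $C/N$ in our normalization. We also exploit missing mass. However, Theorem 3.1 shows that for $C\le N$ the in-prompt error is much smaller than $C/N$ when $rK\ll\sqrt T$, so those lower bounds cannot transfer to our setting. Rohatgi et al. [2025] and Jiang et al. [2026] study the computational cost of misspecification in Hellinger distance. Our lower bounds are statistical and well-specified.

Several of our tools are established. Couplings control martingale increments as in Chazottes et al. [2007]. A variance-to-mean inequality yields fast rates [Bartlett and Mendelson, 2006]. Our in-sample step is an exponential-moment argument in the style of Zhang [2006], and recovers a form of Theorem 3.4 of Yüksel and Flammarion [2025a]. The lower bounds sum over independent coordinates, as in Assouad's method. Lemma G.1 adapts the fingerprinting method from differential privacy [Bun et al., 2014, Dwork et al., 2015].

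# C Discussion

**What is sharp.** Theorem 3.2 is tight up to constants for the in-prompt error of proper learners with bounded logits. Without prompts, a factor of at most $\mathcal O(k_N^4)$ remains. We do not claim that the dependence on $B$ or $\epsilon_{\rm app}$ in Theorem 3.1 is optimal.

**Larger stability budgets.** For $K,L\ge8$, the bounds for $L$-stable learners differ by at most $\mathcal O(K\Lambda)$. They match up to logarithms when $K$ and $L$ are polylogarithmic. The exact tradeoff for polynomially large $K$ or $L$ remains open.

**Additional structure.** Our classes are constructed for the purpose and depend on token positions. They show that stability and rephrasability alone cannot give a better rate. They do not exclude better rates for particular architectures, or for classes whose members all mix.

# D Preliminaries

**Binary models.** We describe a model on $\{\pm1\}$ by its conditional means $m_t$. Since the mean is the hyperbolic tangent of half the logit difference, we always have $|m_t-m_t'|\le\|f_t-f_t'\|_2$.

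Our constructions use means in $[-\frac12,\frac12]$ and the logits $(\operatorname{artanh}m_t,-\operatorname{artanh}m_t)$. These logits are $1$-bounded and satisfy

$$\|f_t-f_t'\|_2\le\tfrac{4\sqrt2}3|m_t-m_t'|\le2|m_t-m_t'|. \tag{3}$$

**Lemma D.1** (Nonnegative martingales). *Let $X_0,\dots,X_n$ be a nonnegative martingale with deterministic $X_0=\mu$ and $|X_t-X_{t-1}|\le\sigma/\sqrt n$. For every $\lambda\ge0$,*

$$\log\mathbb E\,e^{\lambda(\mu-X_n)}\le\frac{\lambda^2}2\min\{\sigma^2,\,3\sigma\mu\}.$$

*Proof.* The bound with $\sigma^2$ follows from Hoeffding's lemma applied to each increment. It suffices when $\mu\ge\sigma$, so assume $\mu<\sigma$.

Let $\tau$ be the first time at which $X_t\ge\sigma$, or $n$ if there is none. Then $0\le X_\tau\le2\sigma$ and $\mathbb EX_\tau=\mu$. Hence $\mathbb EX_\tau^2\le2\sigma\mu$ and $\mathbb P(\tau<n)\le\mu/\sigma$. By orthogonality of increments,

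$$\mathbb EX_n^2=\mathbb EX_\tau^2+\mathbb E(X_n-X_\tau)^2\le2\sigma\mu+\sigma^2\,\mathbb P(\tau<n)\le3\sigma\mu.$$

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain $\mathbb Ee^{-\lambda X_n}\le\exp(-\lambda\mu+3\lambda^2\sigma\mu/2)$. □

# E Upper bounds

## E.1 Proof of Theorem 3.1

We condition on the prompts and fix an $\epsilon$-net of $\mathcal F$ of size $e^{\mathcal C(\epsilon)}$. Write $\bar p_t:=p_{\bar f,t}$. For $f$ in the net, let $Y_n$ be the sum $\sum_t\mathrm{KL}(\bar p_t\|p_{f,t})$ along sequence $n$. Set

$$\hat\ell:=\frac1{NT}\sum_nY_n,\qquad\ell:=\mathbb E\hat\ell.$$

In any context, the function $Z:=\log(\bar p_t/p_{f,t})$ of the next token has oscillation at most $4B$ and satisfies $|Z|\le4B$. Therefore

$$\mathcal L_{\rm ppt}(f)-\mathcal L_{\rm ppt}(\bar f)\le\ell+4B\epsilon_{\rm app}. \tag{4}$$

**From $\ell$ to $\hat\ell$.** Let $p,q$ be softmax distributions whose logits differ by $u\in[-2B,2B]^{|\mathcal D|}$. The gradient of $\mathrm{KL}(p\|q)$ in the logits of $q$ is $q-p$, which has norm at most $\sqrt2$. Its gradient in the logits of $p$ has entries $p_i(u_i-\langle p,u\rangle)$. The $\ell_1$ norm of this vector is at most the standard deviation of $u$ under $p$, and hence at most $2B$.

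By stability, $Y_n$ is thus $4BK$-Lipschitz in Hamming distance. By rephrasability, its Doob martingale has increments at most $4BK(1+r)\le8BrK$. Lemma D.1 applies with $\sigma=8BrK\sqrt T$. Since $0\le Y_n\le4BT$, it also applies to the one-step martingale with $\sigma=4BT$. We can therefore take $\sigma=\alpha T$, where

$$\alpha:=8B\min\{1,\,rK/\sqrt T\}.$$

The $Y_n$ are independent. A Chernoff bound and a union bound show that, with probability $1-\delta/2$, every net point satisfies

$$\ell-\hat\ell\le\sqrt{2\kappa\min\{\alpha^2,3\alpha\ell\}}.$$

Using $\sqrt{6\kappa\alpha\ell}\le\ell/2+3\alpha\kappa$, we conclude that

$$\ell\le2\hat\ell+6\alpha\min\{\kappa,\sqrt\kappa\}. \tag{5}$$

**From $\hat\ell$ to the training loss.** Let $g(u):=e^{-u}-1+u$ and $\eta:=1/(4+8B)$. We have $g(u)\le u^2$ for $|u|\le1$, and $u^2\le(2+|u|)g(u)$ for all $u$. As $|\eta Z|\le\frac12$, it follows that $g(\eta Z)\le\eta g(Z)/2$.

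Under $\bar p_t$, both $Z$ and $g(Z)$ have mean $\Delta:=\mathrm{KL}(\bar p_t\|p_{f,t})$. Thus $\mathbb E_{\bar p_t}e^{-\eta Z}\le1-\eta\Delta/2$. The oscillation of $e^{-\eta Z}$ is at most $4\sqrt eB\eta\le7B\eta$, so

$$\mathbb E_{p_t^\star}\exp\big(\eta(-Z+\Delta/2-7B\epsilon_{\rm app})\big)\le1.$$

The running product of these exponentials over the training tokens is a supermartingale. By Markov's inequality and a union bound, with probability $1-\delta/2$ every net point satisfies

$$\hat\ell\le2\big(\mathcal L_{\rm train}(f)-\mathcal L_{\rm train}(\bar f)\big)+14B\epsilon_{\rm app}+24B\kappa/T. \tag{6}$$

**Conclusion.** Replacing $\hat f$ by its nearest net point changes $\mathcal L_{\rm train}$ and $\mathcal L_{\rm ppt}$ by at most $\sqrt2\epsilon$. If $\mathcal R(\kappa,rK)=1$, the theorem is trivial, because the excess error is at most $4B$. Otherwise $\kappa<T$, and

$$\kappa/T\le\mathcal R(\kappa,rK),\qquad\alpha\min\{\kappa,\sqrt\kappa\}\le8B\,\mathcal R(\kappa,rK).$$

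Combining (4), (5) and (6) proves the theorem. □

For part 1 of Theorem 3.2, take $\epsilon=\epsilon_{\rm opt}=\epsilon_{\rm app}=0$. Since $C\ge1$, we have $\mathcal R(\kappa,rK)\le(1+\log\frac2\delta)\mathcal R(C/N,rK)$. Integrating the tail gives the claim.

## E.2 Proof of Proposition 4.1

Condition on the prompts and put the uniform prior on $\mathcal F$. Let $\Pi_n$ be the posterior predictive law of sequence $n$ given the earlier sequences. Then

$$\prod_n\Pi_n(x^{(n)})\ge e^{-C}\prod_nP^\star_{z^{(n)}}(x^{(n)}).$$

Taking expected logarithms gives $\sum_n\mathbb E\,\mathrm{KL}(P^\star_{z^{(n)}}\|\Pi_n)\le C$. On a training prompt $z$, output the average of those $\Pi_n$ with $z^{(n)}=z$. Convexity of the divergence gives the result. □

# F A stable and rephrasable construction

Each sequence is divided into segments. A segment starts with a *selector*, whose law is the same for all models. The selector assigns labels to a list of *slots*, and the unknown parameters affect only labeled slots.

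## F.1 The selector

Fix integers $k\ge1$, $w\ge8k$ and $J\ge0$. Set $G:=2^J$ and $h:=Gw$.

An *amplifier* consists of stages $0,\dots,J$. Write $S_j$ for the sum of the tokens in stage $j$, and $a_j$ for the projection of $S_j/(8w2^j)$ onto $[-\frac12,\frac12]$.

- Stage $0$ consists of $(16kw)^2$ fair signs.
- Stage $j\ge1$ consists of $8w2^j$ tokens, each with conditional mean $a_{j-1}$.

All stages have even length, so the output $V:=S_J/2$ is an integer.

A selector concatenates $k$ independent amplifiers, with outputs $V_1,\dots,V_k$. Its length is at most $256k^3w^2+16kGw$. Slot $s\in[h]$ receives the label $(\operatorname{sign}V_1,\dots,\operatorname{sign}V_k)$ if $s\le\min_i|V_i|$. Otherwise its label is blank.

**Lemma F.1** (Selector).

1. *For each $c\in\{\pm1\}^k$, some slot has label $c$ with probability at most $2^{-k}$. All slots have label $c$ with probability at least $2^{-k-1}$.*
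2. *Changing a token in a stage $j<J$ moves the selector's conditional means by at most $4$ in total, and changes no label. Changing a token in a stage $J$ moves none of these means, and changes at most one label.*
3. *Consider two prefixes of the selector that differ only in their last token. Their continuations can be coupled so that, in expectation, at most $2G$ later tokens and at most $G$ labels differ.*

*Proof.* For part 1, the event $|a_0|<\frac12$ requires $|S_0|<4w$. This allows fewer than $4w$ even values, each of probability at most $1/(16kw)$. So the event has probability at most $1/(4k)$.

Given the earlier stages, $S_j/(8w2^j)$ has mean $a_{j-1}$ and variance at most $1/(8w2^j)$. Projection does not increase its distance to $a_0$. Hence

$$\mathbb E(a_j-a_0)^2\le\mathbb E(a_{j-1}-a_0)^2+\frac1{8w2^j},\qquad\text{so}\qquad\mathbb E(a_J-a_0)^2\le\frac1{8w}.$$

It follows that $\mathbb P(|a_J-a_0|>\frac14)\le2/w\le1/(4k)$. Thus, with probability at least $1-1/(2k)$, we have $|a_J|\ge\frac14$ and therefore $|V|\ge h$. The outputs are independent and symmetric, and $(1-1/(2k))^k\ge\frac12$. This proves part 1.

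For part 2, a token in stage $j<J$ moves $a_j$ by at most $2/(8w2^j)$. Only the $8w2^{j+1}$ means of the next stage depend on it, which gives a total of at most $4$.

A token in stage $J$ moves one output by $1$. If no output is zero before or after the change, the signs are unchanged and $\min_i|V_i|$ moves by at most $1$. Otherwise this minimum is $0$ on one side and at most $1$ on the other. In both cases at most one label changes.

For part 3, generate both continuations with common uniform random variables. Only the amplifier containing the changed token is affected. Let $\Delta_i$ count the mismatches in its stage $i$. If the token lies in stage $j$, then $\Delta_j=1$. For $j\le i<J$, conditionally on stages $0,\dots,i$, the expectation of $\Delta_{i+1}$ is

$$8w2^{i+1}\cdot\frac{|a_i-a_i'|}2\le2\Delta_i.$$

Therefore $\mathbb E\Delta_J\le G$ and $\sum_{i>j}\mathbb E\Delta_i\le2G$. By part 2, at most $\Delta_J$ labels differ. □

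## F.2 The class

Each slot contains $b$ tokens. A *slot family* consists of a finite set $\Xi$ and laws $Q_{\xi,s}$ on $\{\pm1\}^b$, for $s\in[h]$ and $\xi\in\Xi\cup\{\circ\}$. Here $\circ$ denotes a default. We require that:

- all conditional means lie in $[-\frac12,\frac12]$;
- each $Q_{\xi,s}$ is $1$-rephrasable;
- any two laws with the same $s$ have a coupling with expected Hamming distance at most $1$.

Write $Q_\xi:=\bigotimes_{s\le h}Q_{\xi,s}$.

A segment is a selector followed by its $h$ slots. A sequence consists of $M$ segments, independent given the prompt, and is padded to length $T$ with fair signs. We use two designs:

- **With prompts.** The prompt is uniform over $N$ values, and $k=1$.
- **Without prompts.** There is a single, empty prompt, and $k=k_N$.

A *cell* is a triple $(j,z,c)$ of a segment, a prompt and a sign pattern. In either design, each segment has at least $2N$ cells. We declare $A\le N$ of them *active*.

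A parameter $\theta\in\Xi^{MA}$ assigns a value to each active cell. Given the selector, the model $f_\theta$ generates the slots independently. If slot $s$ of segment $j$ has label $c$ under prompt $z$, and the cell $i=(j,z,c)$ is active, then the slot has law $Q_{\theta_i,s}$. In all other cases it has law $Q_{\circ,s}$.

**Lemma F.2** (Regularity). *Every $f_\theta$ is $1$-bounded, $\max\{8,2b\}$-stable and $3G$-rephrasable.*

*Proof.* By Lemma F.1, changing a token either moves the selector's means by at most $4$ in total, or affects the means of at most one slot. In the second case, at most $b$ means move, each by at most $1$. Boundedness and stability follow from Section D and (3).

A change inside a slot costs at most one later edit in expectation. For a change inside a selector, use the coupling of Lemma F.1. Then couple slots with equal labels identically, and the other slots at expected cost at most $1$ each. The expected total is at most $2G+G$. Later segments are coupled identically. □

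## F.3 Unseen cells

For an active cell $i=(j,z,c)$, let $U_i$ be the event that no training sequence with prompt $z$ has a slot labeled $c$ in segment $j$. On $U_i$, we call the cell *unseen*. Let $N_z$ count the training sequences with prompt $z$, and define

$$\omega_i:=\mathbb 1_{U_i}\cdot\frac{N_z}N\cdot\mathbb P(\text{a selector gives all slots the label }c).$$

Under every $\theta$, we claim that

$$\mathbb E\,\omega_i\ge\frac1{16N}. \tag{7}$$

Without prompts, $2N\le2^k<4N$. Lemma F.1 gives $\mathbb P(U_i)\ge1-N2^{-k}\ge\frac12$, and the last factor of $\omega_i$ is at least $1/(8N)$. With prompts, the last factor is at least $\frac14$, and

$$\mathbb E\Big[\mathbb 1_{U_i}\frac{N_z}N\Big]=\mathbb P(z^{(1)}=z,\ U_i)\ge\frac1{2N}\Big(1-\frac1{2N}\Big)^{N-1}\ge\frac1{4N}.$$

This proves (7).

A *history for $i$* consists of the prompt $z$ and all tokens up to the end of selector $j$, where this selector gives all slots the label $c$. For such a history $H$, let $\hat Q_H$ be the law that $\hat f$ assigns to the next $hb$ tokens.

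Distinct cells concern distinct prompts, distinct positions or disjoint events. Keeping only their terms in the chain rule gives

$$\mathcal L_{\rm ppt}(\hat f)\ge\frac1T\sum_{i\text{ active}}\omega_i\,\mathbb E_H\,\mathrm{KL}(Q_{\theta_i}\|\hat Q_H), \tag{8}$$

where $H$ is drawn afresh from the ground truth $f_\theta$, conditioned on being a history for $i$.

**Lemma F.3** (Reduction). *Suppose that, for every possible output of a learner and every history $H$ for an active cell,*
$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\mathrm{KL}(Q_\xi\|\hat Q_H)\ge\gamma hb.$$
*Then the learner has risk at least $\gamma MAhb/(16NT)$.*

*Proof.* Draw $\theta$ uniformly and fix an active cell $i$. The probability of any training set in $U_i$ does not depend on $\theta_i$. Neither does the law of $H$, which ends before the slots of segment $j$.

So $\theta_i$ remains uniform given such a training set, the learner's randomness, the other coordinates of $\theta$, and $H$. By (7), term $i$ of the sum in (8) has expectation at least $\gamma hb/(16N)$. There are $MA$ terms, and the maximum over $\theta$ is at least the average. □

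## F.4 Choice of parameters

**Lemma F.4** (Parameters). *Let $b_0\ge1$, $C\ge\Lambda\ge1$, $r\ge3$ and $T\ge T_*:=2^{16}k^5$. The parameters can be chosen so that the segments fit in length $T$, $3G\le r$, $b\le b_0$, $MA\Lambda\le C$, and*

$$\frac{MAhb}{NT}=\Omega\left(k^{-4}\,\mathcal R\Big(\frac C{\Lambda N},\,rb_0\Big)\right).$$

*Proof.* Let $\kappa:=C/(\Lambda N)$ and set

$$A:=\min\{N,\lfloor C/\Lambda\rfloor\},\qquad M:=\big\lfloor\min\{\max\{1,\kappa\},\,T/T_*\}\big\rfloor,\qquad T_0:=T/M.$$

Then $MA\Lambda\le C$, $A/N\ge\frac12\min\{1,\kappa\}$ and $T_0\ge T_*$. Let $G$ be the largest power of two not exceeding $\min\{r/3,\sqrt{T_0}\}$, and set

$$w:=\left\lfloor\frac{\sqrt{T_0}}{32k^{3/2}}\right\rfloor\ge8k,\qquad b:=\left\lfloor\min\Big\{b_0,\frac{\sqrt{T_0}}G\Big\}\right\rfloor\ge1.$$

A segment has length at most

$$256k^3w^2+16kGw+Gwb\le\frac{T_0}4+\frac{T_0}2+\frac{T_0}{32}\le T_0.$$

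Moreover, $Gb\ge\frac1{12}\min\{rb_0,\sqrt{T_0}\}$ and $w\ge\sqrt{T_0}/(64k^{3/2})$. Hence

$$\frac{MAhb}{NT}=\frac AN\cdot\frac{wGb}{T_0}=\Omega\left(k^{-3/2}\min\{1,\kappa\}\min\Big\{1,\,rb_0\sqrt{M/T}\Big\}\right).$$

Finally, $M/T\ge\frac12\min\{\max\{1,\kappa\}/T,\,1/T_*\}$. As $rb_0\ge1$, the last minimum in the display is at least

$$(2T_*)^{-1/2}\min\Big\{1,\,rb_0\sqrt{\max\{1,\kappa\}/T}\Big\}.$$

The claim follows from (2). □

# G Lower bounds

## G.1 Proof of Theorem 3.2, parts 2 and 3

We fill the slots using differential encoding. Let $\Xi=\{\pm1\}$, with default value $+1$. To sample from $Q_{\xi,s}$, draw independent signs $\zeta_1,\dots,\zeta_b$ of mean $\frac12$, set $\zeta_0:=\xi$, and output

$$y_t:=\zeta_{t-1}\zeta_t,\qquad t\in[b].$$

Since $\zeta_{t-1}=\xi y_1\cdots y_{t-1}$, the conditional mean of $y_t$ is $\frac12\xi y_1\cdots y_{t-1}$.

Changing $\xi$ while reusing $\zeta_1,\dots,\zeta_b$ alters only $y_1$. Changing the last token $y_t$ of a prefix flips $\zeta_t$. If we reuse $\zeta_{t+1},\dots,\zeta_b$, the continuation changes only at $y_{t+1}$. Thus this is a slot family.

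The laws for $\xi$ and $-\xi$ have opposite conditional means $\pm\frac12$ at every prefix. Therefore

$$\mathrm{KL}(Q_\xi\|Q_{-\xi})=\frac{hb}2\log3.$$

For a proper learner, $\hat Q_H$ is either $Q_{+1}$ or $Q_{-1}$. So Lemma F.3 applies with $\gamma=\frac14$.

Choose the parameters by Lemma F.4 with $b_0=K/2$ and $\Lambda=1\ge\log|\Xi|$. By Lemma F.2, the result is a $(C,K,r)$-instance. Every proper learner has risk $\Omega(k^{-4}\mathcal R(C/N,rK))$ on it. The two designs have $k=1$ and $k=k_N$, which gives parts 2 and 3. □

## G.2 Proof of Corollary 3.3

Use the design without prompts, and apply Lemma F.4 with $r=3$ and $b_0=\Lambda=1$. Then $G=b=1$, so the selectors consist of fair signs. Let $\Xi=\{0,1\}$, with default value $0$, and let $Q_{\xi,s}$ have mean $\xi/2$. The ground truth $\theta=0$ is the process of i.i.d. fair signs. Also,

$$\mathrm{KL}(Q_0\|Q_1)=\frac h2\log\frac43\ge\frac h8.$$

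The likelihood does not depend on the coordinates of unseen cells. Uniform tie-breaking therefore sets each of them to $1$ with probability $\frac12$. By (7) and (8),

$$\mathbb E\,\mathcal L_{\rm out}(\hat f)\ge\frac{MAh}{256NT}.$$

The parameter that equals $1$ exactly on the unseen cells satisfies the same bound, and has $\mathcal L_{\rm in}=0$. Lemma F.4 gives both claims. □

## G.3 Proofs of Theorem 4.2 and Corollary 4.3

An improper learner could infer the single bit of Section G.1 from the slots themselves. We replace this bit by a regression parameter whose dimension is about $L^2\log h$.

**Lemma G.1** (Tasks that stable predictors cannot infer). *Let $h\ge2$ and $L\ge1$. There are product laws $(Q_\xi)_{\xi\in\Xi}$ on $\{\pm1\}^h$, with means in $[-\frac12,\frac12]$ and $\log|\Xi|=\mathcal O(L^2\log^2(hL))$, that have the following property. Let $\hat Q$ be any law whose conditional means satisfy $\sum_t|m_t(y)-m_t(y')|\le L$ whenever $y,y'$ differ in one position. Then*

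$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\mathrm{KL}(Q_\xi\|\hat Q)\ge\frac h{32}.$$

*Proof.* Let $D:=\lceil256L^2\log h\rceil$. There are vectors $v_1,\dots,v_h\in\{\pm1\}^D$ with

$$|\langle v_s,v_t\rangle|\le\frac D{8L}\qquad\text{for all }s\ne t.$$

Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability less than $h^2e^{-D/(128L^2)}\le1$.

**Continuous parameters.** First let $\xi$ be uniform on the torus $[0,2\pi)^D$. Given $\xi$, let the signs $y_t$ be independent with means

$$u_t(\xi):=\tfrac12\cos\langle v_t,\xi\rangle.$$

Then $\mathbb Eu_t^2=\frac18$.

Let $\nabla_sm_t(y)$ be half the difference between the values of $m_t$ at $y_s=1$ and at $y_s=-1$. By assumption, $\sum_t|\nabla_sm_t(y)|\le L/2$ for all $s$ and $y$. The function $\Phi_t(\xi):=\mathbb E[m_t(y)\mid\xi]$ is a multilinear polynomial in $u_1,\dots,u_{t-1}$. Its partial derivative in $u_s$ is $\mathbb E[\nabla_sm_t\mid\xi]$.

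Let $\partial_t$ denote the derivative in $\xi$ along $v_t$. We have

$$\partial_t\sin\langle v_t,\xi\rangle=2Du_t,\qquad|\partial_tu_s|\le\frac D{16L}\quad\text{for }s<t.$$

All these functions are periodic, so integration by parts gives

$$\mathbb E[u_tm_t]=\mathbb E[u_t\Phi_t]=-\frac1{2D}\,\mathbb E\big[\sin\langle v_t,\xi\rangle\,\partial_t\Phi_t\big]\le\frac1{32L}\sum_{s<t}\mathbb E|\nabla_sm_t|.$$

Summing over $t$ yields $\sum_t\mathbb E[u_tm_t]\le h/64$. Consequently,

$$\mathbb E\sum_t(u_t-m_t)^2\ge\frac h8-\frac h{32}=\frac{3h}{32}. \tag{9}$$

**Discretization.** Round each coordinate of $\xi$ down to a multiple of $2\pi/(512hD)$. The result is uniform on a grid $\Xi$ with

$$\log|\Xi|=D\log(512hD)=\mathcal O(L^2\log^2(hL)).$$

Each $u_t$ moves by at most $\beta:=1/(160h)$, so the law of $y$ moves by at most $h\beta/2$ in total variation. The sum in (9) lies in $[0,9h/4]$, and for fixed $y$ it moves by at most $3h\beta$. Its expectation thus moves by at most

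$$3h\beta+\tfrac98h^2\beta\le\frac h{32}.$$

On the grid, the expectation is therefore at least $h/16$. By the chain rule and Pinsker's inequality,

$$\mathrm{KL}(Q_\xi\|\hat Q)\ge\frac12\,\mathbb E\Big[\sum_t(u_t-m_t)^2\,\Big|\,\xi\Big].$$

Averaging over the grid completes the proof. □

*Proof of Theorem 4.2.* Choose the parameters by Lemma F.4 with $b_0=1$ and $\Lambda=c_0L^2\log^2T$. Each slot is then a single token. Let $Q_{\xi,s}$ be the marginals of the laws in Lemma G.1, and let the default be a fair sign. This is a slot family.

Since $h,L\le T$, we have $\log|\Xi|\le\Lambda$ when $c_0$ is large enough. By Lemma F.2, we obtain a $(C,8,r)$-instance.

Let $\hat f$ be $L$-stable and fix a history $H$. By Section D, changes in means are bounded by changes in logits, so $\hat Q_H$ satisfies the hypothesis of Lemma G.1. Hence Lemma F.3 applies with $\gamma=\frac1{32}$, and the risk is $\Omega(k^{-4}\mathcal R(C/(\Lambda N),r))$. The two designs give the two claims. □

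*Proof of Corollary 4.3.* We may assume $L\le T$. It suffices to show that $\Lambda=\Omega(r\sqrt T)$. This is immediate if $\Lambda>C$.

Otherwise Theorem 4.2 applies. Since $C\le N$ and $r\le\sqrt T$, it gives risk $\Omega(rC/(\Lambda N\sqrt T))$. This is $\mathcal O(C/(NT))$ only if $\Lambda=\Omega(r\sqrt T)$. □
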